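\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\hA}{\widehat A}
\newcommand{\Risk}{\textnormal{Risk}}
\newcommand{\lo}{\underline{\varepsilon}}
\newcommand{\up}{\overline{\varepsilon}}
\newcommand{\fin}{\hfill$\star$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Exact Two-Sided Risk Analysis \\ Against Adversarial Actions of Any Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campi, Car\`e, Crespo, Garatti and Ramponi enclose the adversarial risk of a model trained by convex relaxed optimization between two functions of an observable count, the adversarial complexity. We find the exact worst-case confidence of every enclosure of this type. The result comes from a coupling: as the strength of the attack varies, the pair formed by risk and complexity stays on the graph of a single uniform empirical process. Every distribution-free confidence band for a distribution function, expressed through counts, is therefore valid for the whole adversarial risk curve, although the model was fitted to the same data. Linear programs show that no other enclosure is valid, even for a single attack. In particular, with $N$ data points and confidence $1-\beta$, the normalized complexity is within $\sqrt{\ln(2/\beta)/(2N)}$ of the risk at all strengths. We also prove a sharp lower bound on the risk that needs neither convexity nor a non-accumulation condition, and we derive consequences for Support Vector Regression and for distribution shifts.
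\end{abstract}

\noindent\textbf{Keywords:} Adversarial Learning, Statistical Risk, Scenario Approach, Order Statistics, Optimal Stopping.

\section{Introduction}

A model that may be attacked after deployment calls for two kinds of statistical statement. An upper bound on the probability of a successful attack certifies that the model is safe. A lower bound certifies that it is vulnerable. Both are needed to conclude that one model is safer than another. Since the strength of the adversary is seldom known, both should hold over a range of strengths.

Campi, Car\`e, Crespo, Garatti and Ramponi \cite{CCCGR} provide such bounds, without test data, for models obtained from convex programs with relaxed constraints. Their main result (Theorem~1 of \cite{CCCGR} for Support Vector Regression, Theorem~3 in general) places the adversarial risk between two functions of the \emph{adversarial complexity}. These functions are the roots of polynomials introduced in \cite{GC22}. The result concerns one attack fixed in advance and has margins of order $\sqrt{\ln N/N}$. It assumes a non-accumulation condition, and its lower bound requires the attack to include the perturbations used in training.

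The upper bound has since been studied in depth. Garatti and Campi \cite{GC26} reduce its margin to $O(1/\sqrt N)$, and Paccagnan and Tirlea \cite{PT} show that the one-sided polynomial bound for compression schemes is tight. Calafiore \cite{Cal}, in the work closest to ours, finds the exact worst-case probability that a nondecreasing upper bound fails for LP-type decision rules: it is a one-sided crossing probability for uniform order statistics. Upper bands that hold simultaneously over thresholds are characterized in \cite{Sim}. Lower bounds appear in the post-design theory of \cite{CCG}, under additional assumptions. They also appear in the work of Xu, Lanzetti and Paccagnan \cite{XLP}, who use the polynomial bound to obtain upper and lower certificates that are uniform in the size of a distribution shift. To our knowledge, however, the sharp results all concern the upper side. The lower margin used in \cite{GC26}, for instance, is still the $O(\sqrt{\ln N/N})$ margin of \cite{CG23}.

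This paper settles the two-sided problem. Its contributions are the following.
\begin{itemize}
\item[\bf (i)] We couple the training set with $N$ independent uniform variables so that, for all strengths at once, a complexity equal to $k$ places the risk between the $k$-th and the $(k+1)$-th order statistic (Theorem~\ref{th:coupling}). This contains the main result of \cite{CCCGR} and makes it simultaneous over strengths. It allows each of the intervals of \cite{CCCGR} to be narrowed, and a different choice of intervals removes the factor $\sqrt{\ln N}$ on both sides.
\item[\bf (ii)] We show that the worst-case expectation of any bounded lower semicontinuous function of complexity and risk is the value of an optimal stopping problem for the uniform empirical process. In particular, the confidence given by (i) is exact for every pair of bounds (Theorem~\ref{th:exact}).
\item[\bf (iii)] We prove a sharp lower bound for global minimizers of arbitrary relaxed programs, convex or not, under an arbitrary distribution (Theorem~\ref{th:lower}). For linear regression with symmetric perturbations it also covers attacks weaker than those used in training, for which \cite{CCCGR} gives no lower bound.
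\end{itemize}
The upper halves of our statements, taken alone, are essentially contained in \cite{Cal,Sim}, and we do not claim them as new.

Section~\ref{sec:svr} presents the results for Support Vector Regression, and Section~\ref{sec:examples} compares specific bounds. The general theory is in Section~\ref{sec:opt}, and Section~\ref{sec:ood} treats distribution shifts. The proofs occupy Sections~\ref{sec:proof-main}--\ref{sec:proof-svr} and the appendix.

\section{Adversarial Support Vector Regression}\label{sec:svr}

\subsection{The setup}

Let $\D=(\delta_1,\ldots,\delta_N)$, $N\ge1$, be an i.i.d.\ sample of points $\delta_i=(u_i,y_i)\in\R^d\times\R$ with unknown law $\prob$. For $\theta=(w,b,\gamma)$ with $\gamma\ge0$, put
$$
f(\theta,(u,y))=|y-w^\top u-b|-\gamma .
$$
The band predictor with parameter $\theta$ errs at $\delta$ when $f(\theta,\delta)>0$. Given a finite nonempty set $\hA\subset\R^{d+1}$ of training perturbations and constants $\tau,\rho>0$, Support Vector Regression (SVR) in the form studied in \cite{CCCGR} solves
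\begin{align}\label{eq:svr}
\min_{\theta,\ \xi_i\ge0}\quad&\gamma+\tau\|w\|^2+\rho\sum_{i=1}^N\xi_i\\
\text{subject to:}\quad&f(\theta,\delta_i+a)\le\xi_i,\qquad a\in\hA,\ \ i=1,\ldots,N.\nonumber
\end{align}
Ties are resolved by minimizing $\gamma$ and then $|b|$. We write $\theta^*$ for the solution. An attack is a set $A\subseteq\R^{d+1}$ of perturbations available to the adversary.

\begin{definition}[Adversarial risk and complexity, \cite{CCCGR}]
Let $E_A(\theta)$ be the set of $\delta$ such that $f(\theta,\delta+a)>0$ for some $a\in A$. The adversarial risk is $\Risk_A(\theta)=\prob\{E_A(\theta)\}$. We denote by $\kappa^*_A$ the number of indices $i$ with $\delta_i\in E_A(\theta^*)$. The adversarial complexity $s^*_A$ is the number of indices $i$ such that $\delta_i\in E_A(\theta^*)$ or $\max_{a\in\hA}f(\theta^*,\delta_i+a)\ge0$. \fin
\end{definition}

Throughout the paper, the sets and maps that occur, including suprema over families of attacks, are taken to be measurable.

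\subsection{Bounding the adversarial risk at all strengths}

Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$, with order statistics $U_{(1)}<\cdots<U_{(N)}$. Put $U_{(0)}=0$, $U_{(N+1)}=1$ and $K(p)=\#\{i:U_i\le p\}$.

\begin{definition}[Confidence of a pair of functions]\label{def:conf}
For arbitrary functions $\lo,\up:\{0,\ldots,N\}\to[0,1]$, let
\begin{gather*}
\beta_-=\Pr\{U_{(k)}<\lo(k)\text{ for some }k\},\qquad
\beta_+=\Pr\{U_{(k+1)}>\up(k)\text{ for some }k\},\\
\Gamma(\lo,\up)=\Pr\{\lo(k)\le U_{(k)}\text{ and }U_{(k+1)}\le\up(k)\text{ for all }k\},
\end{gather*}
where $k$ ranges over $\{0,\ldots,N\}$. \fin
\end{definition}

The number $\Gamma(\lo,\up)$ is the probability that $\lo(K(p))\le p\le\up(K(p))$ for all $p\in[0,1]$. It is thus the coverage of a classical confidence band for a continuous distribution function, and it can be computed by standard recursions \cite{Noe}. It is the confidence one could claim for the risk curve of a \emph{fixed} predictor evaluated on $N$ \emph{fresh} points. The first theorem gives the same confidence to the trained predictor evaluated on its own training set.

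\begin{assumption}\label{as:density}
The conditional law of $y$ given $u$ has a density almost surely. \fin
\end{assumption}

\begin{theorem}\label{th:svr1}
Let $\mathcal A$ be either a family $\{A^\lambda\}_{\lambda\in\Lambda}$, $\Lambda\subseteq\R$, of sets that contain $\hA$ and increase with $\lambda$, or the family of all bounded sets $A\supseteq\hA$ with $A=-A$. Under Assumption~\ref{as:density}, for all $\lo$ and $\up$,
$$
\prob^N\big\{\lo(s^*_A)\le\Risk_A(\theta^*)\le\up(s^*_A)\ \text{ for all }A\in\mathcal A\big\}\ \ge\ \Gamma(\lo,\up).
$$
\fin
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-svr}.\end{proof}

With the second family, both the norm and the radius of a ball-shaped attack containing $\hA$ may be chosen after looking at the data.

\subsection{The case $\hA\not\subseteq A$}

When the training perturbations are symmetric, a lower bound survives without the inclusion $\hA\subseteq A$ and without Assumption~\ref{as:density}.

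\begin{theorem}\label{th:svr2}
Suppose that $\hA=-\hA$, and let $\mathcal A$ be the family of all nonempty bounded sets with $A=-A$. For every $\prob$ and all $\lo$ and $\up$,
$$
\prob^N\big\{\lo(\kappa^*_A)\le\Risk_A(\theta^*)\le\up(s^*_A)\ \text{ for all }A\in\mathcal A\big\}\ \ge\ 1-\beta_--\beta_+ .
$$
\fin
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-svr}.\end{proof}

The choice $A=\{0\}$ bounds the ordinary risk of a robustly trained predictor from both sides. The statements about symmetric sets use linearity in $u$. The statement about increasing families does not, and it applies to kernel SVR through Theorem~\ref{th:coupling} below.

\section{Examples of risk-bounding functions}\label{sec:examples}

\subsection{A constant margin}

Take $\lo(k)=\max\{0,k/N-\epsilon\}$ and $\up(k)=\min\{1,k/N+\epsilon\}$. Then $\Gamma(\lo,\up)=\Pr\{D_N\le\epsilon\}$, where $D_N=\sup_p|K(p)/N-p|$ is the Kolmogorov--Smirnov statistic. Massart's inequality \cite{Massart} gives $\beta_-,\beta_+\le e^{-2N\epsilon^2}$ whenever $e^{-2N\epsilon^2}\le1/2$. Hence, for $\beta\in(0,1)$, Theorem~\ref{th:svr1} yields
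\begin{equation}\label{eq:dkw}
\sup_{A\in\mathcal A}\Big|\Risk_A(\theta^*)-\frac{s^*_A}{N}\Big|\le\sqrt{\frac{\ln(2/\beta)}{2N}}
\end{equation}
with probability at least $1-\beta$. A constant margin is a poor choice when small complexities are expected. In that case one can use the Clopper--Pearson limits for $k$ successes in $N$ trials, and adjust their common level until $\Gamma=1-\beta$.

\subsection{The polynomial functions}

Let $\nu_m=1/(2N)$ for $0\le m<N$, $\nu_N=0$, and $\nu_m=1/(6N)$ for $N<m\le4N$. For $0\le p<1$, put
$$
h(k,p)=\sum_{m=k}^{4N}\nu_m\binom mk\binom Nk^{-1}(1-p)^{m-N}.
$$
The interval $[\lo_\beta(k),\up_\beta(k)]$ used in \cite{CCCGR} is the closure of $\{p\in[0,1):h(k,p)\le1/\beta\}$.

\begin{proposition}\label{prop:poly}
Let $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] $\Gamma(\lo_\beta,\up_\beta)>1-\beta$. Consequently, all the values $\lo_\beta(k)$, $k\ge1$, can be raised and all the values $\up_\beta(k)$, $k<N$, can be lowered while keeping $\Gamma\ge1-\beta$.
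\item[(b)] For even $N$, both endpoints $p$ of the interval for $k=N/2$ satisfy
$$
\Big(p-\frac12\Big)^2\ge\min\Big\{\frac1{16},\ \frac1{5N}\ln\frac{N}{8\beta^2}\Big\}.
$$
\end{itemize}
\fin
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

By (a), the intervals of \cite{CCCGR} hold for all attacks in $\mathcal A$ together with no loss of confidence, and even then they can be narrowed. By (b), their margins really are of order at least $\sqrt{\ln N/N}$ at $k=N/2$, so \eqref{eq:dkw} improves the uniform rate on both sides.

\section{Learning through optimization}\label{sec:opt}

We now adopt the general framework of \cite[Section~4]{CCCGR}. The data points are i.i.d.\ in an arbitrary probability space $(\Delta,\mathcal G,\prob)$, and each $\delta$ has a finite nonempty set $\hA_\delta\subseteq\Delta$ of training perturbations. Given $c:\Theta\to\R$, $f:\Theta\times\Delta\to\R$ and $\rho>0$, elimination of the slack variables leaves the objective
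\begin{equation}\label{eq:J}
J(\theta;\D)=c(\theta)+\rho\sum_i g_+(\theta,\delta_i),
\qquad g(\theta,\delta)=\max_{\tilde\delta\in\hA_\delta}f(\theta,\tilde\delta),\qquad g_+=\max\{g,0\}.
\end{equation}
Ties are resolved by minimizing fixed real functions $t_1(\theta),t_2(\theta),\ldots$ in turn. As in \cite{CCCGR}, it is a standing assumption that this singles out one minimizer $\theta^*=\theta^*(\D)$ for every finite list $\D$, the empty list included.

A \emph{nested family of attacks} assigns to each strength $\lambda$ in a set $\Lambda\subseteq\R$ regions $A^\lambda_\delta\subseteq\Delta$ that increase with $\lambda$. Put
$$
E_\lambda(\theta)=\{\delta:f(\theta,\tilde\delta)>0\text{ for some }\tilde\delta\in A^\lambda_\delta\},\qquad
T_\lambda(\theta)=E_\lambda(\theta)\cup\{\delta:g(\theta,\delta)\ge0\},
$$
and
\begin{align*}
\Risk_\lambda(\theta)&=\prob\{E_\lambda(\theta)\},&\kappa^*_\lambda&=\#\{i:\delta_i\in E_\lambda(\theta^*)\},\\
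V_\lambda(\theta)&=\prob\{T_\lambda(\theta)\},& s^*_\lambda&=\#\{i:\delta_i\in T_\lambda(\theta^*)\}.
\end{align*}
Here $s^*_\lambda$ is the adversarial complexity of \cite{CCCGR}, and $\Risk_\lambda\le V_\lambda$ always. When there is a single attack we omit $\lambda$.

\subsection{Exact results for convex programs}

\begin{assumption}\label{as:convex}
$\Theta$ is a convex subset of a vector space, and $c$, the $t_j$ and all the $f(\cdot,\delta)$ are convex. \fin
\end{assumption}

\begin{assumption}\label{as:nonacc}
$\prob\{\delta:g(\theta,\delta)=0\}=0$ for every $\theta$. \fin
\end{assumption}

Both assumptions hold under the hypotheses of \cite[Theorem~3]{CCCGR}. The following is our main result.

\begin{theorem}\label{th:coupling}
Under Assumption~\ref{as:convex}, for any nested family of attacks, the training set and independent uniform variables $U_1,\ldots,U_N$ can be realized on one probability space so that, almost surely,
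\begin{equation}\label{eq:coupling}
U_{(s^*_\lambda)}\ \le\ V_\lambda(\theta^*)\ \le\ U_{(s^*_\lambda+1)}\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
If, in addition, Assumption~\ref{as:nonacc} holds and $\hA_\delta\subseteq A^\lambda_\delta$ for all $\delta$ and $\lambda$, then $V_\lambda=\Risk_\lambda$ and, for all $\lo$ and $\up$,
\begin{equation}\label{eq:band}
\prob^N\big\{\lo(s^*_\lambda)\le\Risk_\lambda(\theta^*)\le\up(s^*_\lambda)\ \text{ for all }\lambda\in\Lambda\big\}\ \ge\ \Gamma(\lo,\up).
\end{equation}
\fin
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-main}.\end{proof}

The $U_i$ are independent of one another, but not of the training set. All the conclusions of Section~\ref{sec:examples} apply to \eqref{eq:band}. Without the additional conditions, \eqref{eq:coupling} still gives $\Risk_\lambda(\theta^*)\le\up(s^*_\lambda)$ for all $\lambda$ with probability at least $1-\beta_+$.

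The converse needs two definitions.

\begin{definition}[Regular problem and Simple stopping time]
A problem, consisting of a program, a law $\prob$ and a single attack, is regular if Assumptions~\ref{as:convex} and~\ref{as:nonacc} hold and $\hA_\delta\subseteq A_\delta$ for all $\delta$.

A simple stopping time is a function $\sigma$ of $U_1,\ldots,U_N$ with values in a finite grid $0=p_0<\cdots<p_L=1$ such that, for each $j$, the counts $K(p_1),\ldots,K(p_j)$ determine whether $\sigma\le p_j$. \fin
\end{definition}

\begin{theorem}\label{th:exact}
\begin{itemize}
\item[(a)] For every bounded lower semicontinuous $\varphi:\{0,\ldots,N\}\times[0,1]\to\R$,
$$
\sup_{\text{\rm regular problems}}\E\,\varphi\big(s^*,\Risk(\theta^*)\big)=\sup_{\sigma\text{ \rm simple}}\E\,\varphi\big(K(\sigma),\sigma\big).
$$
\item[(b)] For all $\lo$ and $\up$,
$$
\inf_{\text{\rm regular problems}}\prob^N\big\{\lo(s^*)\le\Risk(\theta^*)\le\up(s^*)\big\}=\Gamma(\lo,\up).
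$$
\end{itemize}
Both identities remain true if one considers only regular finite-dimensional linear programs with $A_\delta=\hA_\delta=\{\delta\}$ and $\kappa^*=s^*$. \fin
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-main}.\end{proof}

A pair of functions is therefore valid at confidence $1-\beta$ for all regular problems if and only if $\Gamma(\lo,\up)\ge1-\beta$. For example, the smallest valid constant margin is the $(1-\beta)$-quantile of $D_N$. The dimension of the linear programs is not bounded, so smaller intervals may exist when more is known about the program.

\subsection{Results without convexity and non-accumulation}

In this subsection Assumptions~\ref{as:convex} and~\ref{as:nonacc} are both dropped. Thus $\Theta$, $c$, $f$ and $\prob$ are arbitrary, subject to the standing assumption. This includes classification with discrete labels and adversarial empirical error minimization, two directions proposed in \cite[Section~4.2]{CCCGR}. It is essential that $\theta^*$ be a global minimizer.

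\begin{definition}[Aligned family]\label{def:aligned}
Sets $F_\lambda(\theta)\subseteq\Delta$, $\lambda\in\Lambda\subseteq\R$, form an aligned family if they increase with $\lambda$ and
$$
\delta\in F_\lambda(\theta),\quad\delta'\notin F_\lambda(\theta)\quad\Longrightarrow\quad g_+(\theta,\delta')\le g_+(\theta,\delta).
$$
\fin
\end{definition}

\begin{theorem}\label{th:lower}
Let $F_\lambda$ be an aligned family and $k_\lambda=\#\{i:\delta_i\in F_\lambda(\theta^*)\}$. For every $\lo$,
$$
\prob^N\big\{\prob\{F_\lambda(\theta^*)\}\ge\lo(k_\lambda)\ \text{ for all }\lambda\in\Lambda\big\}\ \ge\ 1-\beta_- .
$$
\fin
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-lower}.\end{proof}

The constant $1-\beta_-$ is the best possible, by Theorem~\ref{th:exact}(b) with $\up\equiv1$. Three aligned families are of interest.
\begin{itemize}
\item[-] $F_\lambda=E_\lambda$ is aligned if $\hA_\delta\subseteq A_\delta^\lambda$, because $g_+$ then vanishes outside $E_\lambda$. This gives $\Risk_\lambda(\theta^*)\ge\lo(\kappa^*_\lambda)$.
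\item[-] $F_\lambda=T_\lambda$ is always aligned. Hence the lower bound in \eqref{eq:band}, taken alone, does not need convexity.
\item[-] $F_\lambda(\theta)=\{\delta:g_+(\theta,\delta)>-\lambda\}$ is always aligned. Hence, for $\beta\le1/2$ and with probability at least $1-\beta$, the tail function of the training losses of a regularized empirical risk minimizer nowhere exceeds that of its test loss by more than $\sqrt{\ln(1/\beta)/(2N)}$.
\end{itemize}

To complete the enclosure, call $B\subseteq\{1,\ldots,N\}$ a \emph{support set} if it contains every $i$ with $g(\theta^*,\delta_i)>0$ and the sublist $(\delta_i)_{i\in B}$ has solution $\theta^*$. Let $\bar s_\lambda$ be the least size of a support set that contains every $i$ with $\delta_i\in E_\lambda(\theta^*)$. The next statement is a version of the upper bounds of \cite{Cal,Sim}. We include it because the proof of Theorem~\ref{th:lower} gives it in a few more lines.

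\begin{proposition}\label{prop:upper}
For any nested family of attacks and every $\up$, the inequality $\Risk_\lambda(\theta^*)\le\up(\bar s_\lambda)$ holds for all $\lambda$ with probability at least $1-\beta_+$. \fin
\end{proposition}
\begin{proof}See Section~\ref{sec:proof-lower}.\end{proof}

\begin{remark}[two-sided bounds without convexity]
If $\hA_\delta\subseteq A_\delta^\lambda$, the enclosure $\lo(\kappa^*_\lambda)\le\Risk_\lambda(\theta^*)\le\up(\bar s_\lambda)$ fails for some $\lambda$ with probability at most $\beta_-+\beta_+$. We do not know whether this can be lowered to $1-\Gamma$. It cannot be lowered further, since $\kappa^*=\bar s=s^*$ in the programs of Theorem~\ref{th:exact}. The remaining gap is at most $\beta_-\beta_+$. Indeed, the event defining $\beta_-$ is decreasing in the $U_i$ and the event defining $\beta_+$ is increasing, so Harris' inequality \cite{Harris} gives $1-\Gamma\ge\beta_-+\beta_+-\beta_-\beta_+$. \fin
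\end{remark}

\section{Risk evaluations under distribution shift}\label{sec:ood}

Let $(\Delta,d)$ be a complete separable metric space with its Borel sets. For $\mu>0$, let $W_\mu(\theta)$ be the supremum of $\prob'\{\delta:f(\theta,\delta)>0\}$ over all laws $\prob'$ within order-one Wasserstein distance $\mu$ of $\prob$. Let $d_\theta(\delta)$ be the distance from $\delta$ to $\{f(\theta,\cdot)>0\}$. Optimal transport duality \cite{BM}, in the form given in \cite[equation~(3)]{XLP}, states that
\begin{equation}\label{eq:dual}
W_\mu(\theta)=\inf_{R>0}\frac1R\Big(\mu+\int_0^R\prob\{d_\theta\le\lambda\}\,d\lambda\Big).
\end{equation}
The idea of inserting a confidence band in \eqref{eq:dual} is due to \cite{XLP}. Theorem~\ref{th:coupling} supplies a band with the same confidence as one built on test data. Let $A^\lambda_\delta$ be the closed ball of radius $\lambda\ge0$ about $\delta$, and for a function $\varepsilon$ on $\{0,\ldots,N\}$ put
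$$
\Psi_\mu(\varepsilon)=\inf_{R>0}\frac1R\Big(\mu+\int_0^R\varepsilon(s^*_\lambda)\,d\lambda\Big).
$$

\begin{theorem}\label{th:ood}
Under Assumptions~\ref{as:convex} and~\ref{as:nonacc}, with $\hA_\delta=\{\delta\}$,
$$
\prob^N\big\{\Psi_\mu(\lo)\le W_\mu(\theta^*)\le\Psi_\mu(\up)\ \text{ for all }\mu>0\big\}\ \ge\ \Gamma(\lo,\up).
$$
\fin
\end{theorem}
\begin{proof}
Since $\{d_\theta<\lambda\}\subseteq E_\lambda(\theta)\subseteq\{d_\theta\le\lambda\}$, the integrand in \eqref{eq:dual} equals $\Risk_\lambda(\theta)$ for all but countably many $\lambda$. Now apply \eqref{eq:band}.
\end{proof}

With the margin in \eqref{eq:dkw}, the two bounds differ by at most $\sqrt{2\ln(2/\beta)/N}$. This holds for every $\mu$ and however many constraints are active or violated.

\section{Proof of Theorems \ref{th:coupling} and \ref{th:exact}}\label{sec:proof-main}

\subsection{Preliminary facts}

{\bf Plan of the proof.} As in \cite{Cal}, we first sample from a finite population and then let the population grow. The subsets of the population split into cells on which the solution is constant. We give each cell a binary word, so that no word is a prefix of another. This turns a random training set into a random binary string, on which risk is a position and complexity is the number of ones up to that position.

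\medskip\noindent
{\bf Notation.} Write $[n]=\{1,\ldots,n\}$ and $\mathbf J(\theta;\D)=(J(\theta;\D),t_1(\theta),t_2(\theta),\ldots)$. These vectors are compared in the lexicographic order $\preceq$, so $\theta^*(\D)$ is the unique minimizer of $\mathbf J(\cdot;\D)$. Let $v(\D)$ be the minimum.

\begin{lemma}[Changing the data]\label{lem:change}
Let $\D$ and $\D'$ be finite lists and $\theta=\theta^*(\D)$.
\begin{itemize}
\item[(a)] If $J(\theta;\D')\le J(\theta;\D)$, then $v(\D')\preceq v(\D)$, and $v(\D')=v(\D)$ implies $\theta^*(\D')=\theta$.
\item[(b)] Under Assumption~\ref{as:convex}, if $\D'$ is obtained from $\D$ by adding and removing points with $g(\theta,\delta)<0$, then $\theta^*(\D')=\theta$ and $v(\D')=v(\D)$. \fin
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $v(\D')\preceq\mathbf J(\theta;\D')\preceq v(\D)$. If the two ends agree, $\theta$ is the minimizer for $\D'$.

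(b) Suppose that $\theta'=\theta^*(\D')\ne\theta$, and put $\theta_\alpha=(1-\alpha)\theta+\alpha\theta'$. For small $\alpha>0$, convexity gives $g(\theta_\alpha,\delta)<0$ at each of the finitely many points added or removed. Therefore
$$
\mathbf J(\theta_\alpha;\D)=\mathbf J(\theta_\alpha;\D')\preceq(1-\alpha)\mathbf J(\theta;\D')+\alpha\mathbf J(\theta';\D')\prec\mathbf J(\theta;\D')=\mathbf J(\theta;\D),
$$
which contradicts the optimality of $\theta$. So $\theta^*(\D')=\theta$, and $v(\D')=\mathbf J(\theta;\D')=v(\D)$.
\end{proof}

\begin{lemma}[Large populations]\label{lem:population}
Let $z_1,\ldots,z_n$ be i.i.d.\ with law $\prob$. Form $\D$ from $N$ distinct indices chosen independently of the $z_j$, so that $\D$ has law $\prob^N$. If the sets $F_\lambda(\theta)$ increase with $\lambda\in\Lambda\subseteq\R$, then
$$
e_n=\sup_\lambda\Big|\frac1n\#\{j:z_j\in F_\lambda(\theta^*)\}-\prob\{F_\lambda(\theta^*)\}\Big|
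$$
tends to zero in probability as $n\to\infty$. \fin
\end{lemma}
\begin{proof}
Condition on the indices and on $\D$. The other $n-N$ points remain i.i.d. Fix an integer $q$. For $l\in[q]$, consider the sets $F_\lambda(\theta^*)$ whose probability lies in $[(l-1)/q,l/q]$, if there are any. Their union and their intersection are limits of monotone sequences of such sets, because $\Lambda\subseteq\R$. So they too have probability in that interval. Hence $e_n$ is at most $1/q$ plus the largest deviation between frequency and probability over at most $2q$ sets. Each of these frequencies has bias at most $N/n$ and variance at most $1/(4n)$. Chebyshev's inequality gives $\Pr\{e_n>2/q\}\to0$.
\end{proof}

We also use the skew version of the Bollob\'as set-pair theorem, due to Frankl \cite{Frankl} and Kalai \cite{Kalai}.

\begin{lemma}[Skew set-pair theorem]\label{lem:skew}
Let $(B_i,Z_i)$, $i\in[m]$, be pairs of disjoint sets with $|B_i|=a$ and $|Z_i|=b$. If $Z_i\cap B_j\ne\emptyset$ whenever $i<j$, then $m\le\binom{a+b}a$. \fin
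\end{lemma}

\subsection{Proof of Theorem \ref{th:coupling}}

Fix $z_1,\ldots,z_n\in\Delta$, not necessarily distinct, and identify $S\subseteq[n]$ with the list $(z_j)_{j\in S}$. Define
$$
C(S)=\{j\in[n]:g(\theta^*(S),z_j)\ge0\},\qquad B(S)=C(S)\cap S,\qquad Z(S)=C(S)\setminus S .
$$
The \emph{cell} of $S$ consists of all $S'\subseteq[n]$ with $S'\cap C(S)=B(S)$. By Lemma~\ref{lem:change}(b), all members of this cell have the same solution and the same value as $S$. They therefore have the same $C$, $B$ and $Z$, and the same cell. So the cells partition the subsets of $[n]$.

Denote the data of the $i$-th cell by $\theta_i,v_i,C_i,B_i,Z_i$, and note that $B_i$ is itself a member of that cell. Number the cells so that $v_i$ is nondecreasing and, among cells of equal value, $|B_i|$ is nondecreasing.

\begin{lemma}[Order of the cells]\label{lem:order}
If $i<j$, then $Z_i\cap B_j\ne\emptyset$. \fin
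\end{lemma}
\begin{proof}
Otherwise every element of $B_j$ lies in $B_i$ or outside $C_i$, so $J(\theta_i;B_j)\le J(\theta_i;B_i)$. Lemma~\ref{lem:change}(a) gives $v_j\preceq v_i$. By the numbering, $v_j=v_i$, and hence $\theta_j=\theta_i$ and $C_j=C_i$. Then $B_j\subseteq C_i\setminus Z_i=B_i$. Since $|B_i|\le|B_j|$, we get $B_i=B_j$. The two cells thus coincide, a contradiction.
\end{proof}

\begin{lemma}[Coding of the cells]\label{lem:code}
There are binary words $\omega_i$, with $a_i=|B_i|$ ones and $b_i=|Z_i|$ zeros, such that $\omega_i$ is not a prefix of $\omega_j$ when $i\ne j$. Here every word counts as a prefix of itself. \fin
\end{lemma}
\begin{proof}
We first show that, for all integers $a,b\ge0$,
\begin{equation}\label{eq:kraft}
\sum_{i:\ a_i\le a,\ b_i\le b}\binom{a+b-a_i-b_i}{a-a_i}\le\binom{a+b}a .
\end{equation}
For each $i$ in the sum, take a set $G_i$ of $a+b-a_i-b_i$ new elements. Replace $(B_i,Z_i)$ by the block of all pairs
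$$
\big(B_i\cup G,\ Z_i\cup(G_i\setminus G)\big),\qquad G\subseteq G_i,\quad|G|=a-a_i,
$$
listed in any order, and keep the blocks in the order of the cells. Each pair consists of disjoint sets of sizes $a$ and $b$. The intersection condition of Lemma~\ref{lem:skew} holds between blocks by Lemma~\ref{lem:order}. It holds within a block because distinct sets $G,G'$ of equal size satisfy $(G_i\setminus G)\cap G'\ne\emptyset$. The number of pairs is the left-hand side of \eqref{eq:kraft}, which proves the inequality.

Condition \eqref{eq:kraft} is the classical criterion for a prefix code with prescribed compositions \cite{CarterGill}, and we recall why it suffices. Choose the words in order of nondecreasing length. When $\omega_j$ is to be chosen, there are $\binom{a+b}a$ candidates, where $(a,b)=(a_j,b_j)$. A word $\omega_i$ chosen earlier is a prefix of $\binom{a+b-a_i-b_i}{a-a_i}$ candidates if $a_i\le a$ and $b_i\le b$, and of none otherwise. The index $j$ itself contributes $1$ to \eqref{eq:kraft}, so some candidate has no earlier word as a prefix. Being at least as long as the earlier words, it is not a prefix of any of them.
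\end{proof}

\begin{remark}[role of the objective]
The partition into cells alone would not give Lemma~\ref{lem:code}. The cube $\{0,1\}^3$ is partitioned by $000$, $111$, $10*$, $*10$ and $0{*}1$. Three of these cells prescribe a single one and a single zero, but only two such words exist. The order supplied by the optimal values excludes this cyclic pattern. Acyclicity plays a similar role for the upper bound in \cite{Cal}. \fin
\end{remark}

For each cell, list the elements of $[n]\setminus C_i$ so that every set $\{j\notin C_i:z_j\in E_\lambda(\theta_i)\}$ is an initial segment. This is possible because these sets are nested. For $S$ in the $i$-th cell, let $\Phi(S)$ be the word $\omega_i$ followed by the indicators of membership in $S$ of the listed elements.

The word $\Phi(S)$ has length $n$ and contains $|S|$ ones. By Lemma~\ref{lem:code} it determines the cell, and then it determines $S$. Thus $\Phi$ is a bijection from the subsets of $[n]$ onto $\{0,1\}^n$. Moreover, writing
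$$
\ell_\lambda(S)=\#\{j\in[n]:z_j\in T_\lambda(\theta^*(S))\},
$$
we have by construction, for every $\lambda$,
\begin{equation}\label{eq:count}
\#\{\text{ones among the first }\ell_\lambda(S)\text{ letters of }\Phi(S)\}=\#\{j\in S:z_j\in T_\lambda(\theta^*(S))\}.
\end{equation}

Now let the $z_j$ be i.i.d.\ with law $\prob$, let $S$ be an independent uniformly random subset of size $N$, and let $\D=(z_j)_{j\in S}$. The map $\Phi$ can be chosen by a fixed rule from finitely many combinatorial data of the population. Given the population, $\Phi(S)$ is uniform among the words with $N$ ones. If $\pi_1<\cdots<\pi_N$ are the positions of these ones, then $(\pi_k/n)_{k\in[N]}$ converges in law to $(U_{(k)})_{k\in[N]}$ as $n\to\infty$.

For $k\in[N]$, define the following functions of $\D$:
$$
X_k=\sup\{V_\lambda(\theta^*):s^*_\lambda<k\},\qquad Y_k=\inf\{V_\lambda(\theta^*):s^*_\lambda\ge k\},
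$$
with $\sup\emptyset=0$ and $\inf\emptyset=1$. By \eqref{eq:count}, $s^*_\lambda\ge k$ if and only if $\pi_k\le\ell_\lambda(S)$. With $e_n$ as in Lemma~\ref{lem:population} for the sets $T_\lambda$, it follows that
$$
X_k-e_n\le\pi_k/n\le Y_k+e_n,\qquad k\in[N].
$$
The vector $(X,Y,\pi/n)$ lies in $[0,1]^{3N}$, so along a subsequence it converges in law to some $(X',Y',U')$. The law of $(X,Y)$ does not depend on $n$, so it is the law of $(X',Y')$. The vector $U'$ has the law of the uniform order statistics. Since $e_n\to0$ in probability, $X'_k\le U'_k\le Y'_k$ for all $k$, almost surely.

To build the coupling, draw $\D$ and compute $(X,Y)$. Then draw $(U_{(k)})_{k\in[N]}$ from the conditional law of $U'$ given $(X',Y')=(X,Y)$, and permute its entries uniformly at random to obtain $U_1,\ldots,U_N$. These are independent and uniform, and $X_k\le U_{(k)}\le Y_k$ for all $k$, almost surely. On this event, take any $\lambda$ and put $k=s^*_\lambda$. Then
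$$
U_{(k)}\le Y_k\le V_\lambda(\theta^*)\quad\text{if }k\ge1,\qquad
V_\lambda(\theta^*)\le X_{k+1}\le U_{(k+1)}\quad\text{if }k<N.
$$
The two remaining inequalities are trivial, and \eqref{eq:coupling} is proved.

Finally, if $\hA_\delta\subseteq A^\lambda_\delta$ for all $\delta$, then $T_\lambda(\theta)\setminus E_\lambda(\theta)\subseteq\{g(\theta,\cdot)=0\}$. Assumption~\ref{as:nonacc} gives $V_\lambda=\Risk_\lambda$, and \eqref{eq:band} follows from \eqref{eq:coupling} and Definition~\ref{def:conf}. \qed

\subsection{Proof of Theorem \ref{th:exact}}

The next lemma realizes every simple stopping time by a relaxed linear program. Representations of LP-type rules by linear programs with hard constraints are given in \cite{Cal}.

\begin{lemma}[Realization of a stopping time]\label{lem:lp}
Let $\sigma$ be a simple stopping time. There is a regular problem given by a finite-dimensional linear program, with $\prob$ uniform on $\Delta=(0,1)$ and $A_\delta=\hA_\delta=\{\delta\}$, such that the data $\delta_i=U_i$ yield $\Risk(\theta^*)=\sigma$ and $\kappa^*=s^*=K(\sigma)$. \fin
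\end{lemma}
\begin{proof}
Let $p_0<\cdots<p_L$ be the grid and $n_j=K(p_j)-K(p_{j-1})$. Let $\mathcal M$ be the finite set of strings $(n_1,\ldots,n_j)$ that can occur together with $\sigma=p_j$. Since $\sigma$ is a stopping time, no string in $\mathcal M$ is a prefix of another. Write $|m|$ for the length of $m\in\mathcal M$. The entries of $m$ lie in $\{0,\ldots,N\}$.

Let $\Theta$ be the simplex of probability vectors $(\theta_m)_{m\in\mathcal M}$, with ties resolved by the coordinates. Put $\rho=1$, $\eta=1/(4N(N+1))$, and
\begin{align*}
c(\theta)&=\sum_m\theta_m\sum_{j\le|m|}\eta^jm_j^2,\\
f(\theta,\delta)&=2\eta^j\sum_{m:\,|m|\ge j}\theta_m(N+1-m_j)-\eta^L\delta\qquad\text{for }\delta\in(p_{j-1},p_j].
\end{align*}
Both functions are affine in $\theta$. Assumption~\ref{as:nonacc} holds because $f(\theta,\cdot)$ is strictly decreasing on each grid interval. At the vertex of $\Theta$ indexed by $m$, we have $f>0$ for $\delta\le p_{|m|}$ and $f<0$ for $\delta>p_{|m|}$. It therefore suffices to show that $\theta^*$ is the vertex indexed by the observed string $m^*$.

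Put $\bar n_j=n_j$ for $j\le|m^*|$ and $\bar n_j=0$ otherwise. Then
$$
J(\theta;\D)\ \ge\ c(\theta)+\sum_{i:\,\delta_i\le\sigma}f(\theta,\delta_i)=\sum_m\theta_mH(m)-\eta^L\sum_{i:\,\delta_i\le\sigma}\delta_i,
$$
with equality at the vertex $m^*$, where
$$
H(m)=\sum_{j\le|m|}\eta^j\big[m_j^2+2\bar n_j(N+1-m_j)\big].
$$
Let $m\ne m^*$, and let $j\le\min\{|m|,|m^*|\}$ be the first position where the two strings differ. The terms of $H(m)$ and $H(m^*)$ before $j$ agree. The $j$-th term of $H(m)$ exceeds that of $H(m^*)$ by $\eta^j(m_j-n_j)^2\ge\eta^j$. The later terms of $H(m)$ are nonnegative, while those of $H(m^*)$ add up to at most $2N(N+1)\eta^{j+1}=\eta^j/2$. Hence $H(m)>H(m^*)$, and the vertex $m^*$ is the only minimizer of $J$.
\end{proof}

Lemma~\ref{lem:lp} gives the inequality ``$\ge$'' in (a). For the reverse inequality, fix a regular problem and a population $z_1,\ldots,z_n$. The number $\ell(S)$ takes a constant value $\ell_i$ on the $i$-th cell, and $\ell_i$ is at least the length of $\omega_i$. Let $O\in\{0,1\}^n$ record which of the intervals $((j-1)/n,j/n]$ contain one of the uniform variables. Since $\Phi$ is onto, $O$ begins with exactly one word $\omega_i$. Put $\sigma=\ell_i/n$ for this $i$. Then $\sigma\le j/n$ if and only if $O$ begins with some $\omega_i$ having $\ell_i\le j$. This is decided by the first $j$ letters of $O$, so $\sigma$ is a simple stopping time.

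With probability at least $1-N^2/n$, the uniform variables occupy distinct intervals. Given this event, $O$ is uniform among the words with $N$ ones, so by \eqref{eq:count} the pair $(K(\sigma),\sigma)$ has the law of $(s^*,\ell(S)/n)$ for a uniform $S$ of size $N$. Averaging over an i.i.d.\ population gives
$$
\E\,\varphi\big(s^*,\ell(S)/n\big)\le\sup_{\sigma\text{ simple}}\E\,\varphi\big(K(\sigma),\sigma\big)+\frac{2N^2}n\sup|\varphi| .
$$
By Lemma~\ref{lem:population} and regularity, $(s^*,\ell(S)/n)$ converges in law to $(s^*,\Risk(\theta^*))$. Since $\varphi$ is bounded and lower semicontinuous, $\E\,\varphi(s^*,\Risk(\theta^*))$ is at most the lower limit of the left-hand side. This proves (a).

In (b), the inequality ``$\ge$'' is \eqref{eq:band}. Conversely, let $\sigma_n$ be the first $p\in\{0,1/n,\ldots,1\}$ such that $p<\lo(K(p))$ or $p>\up(K(p))$, and let $\sigma_n=1$ if there is none. This is a simple stopping time. If $U_{(k)}<\lo(k)$ or $U_{(k+1)}>\up(k)$ for some $k$, then the bounds are violated on a nonempty open subinterval of $(U_{(k)},U_{(k+1)})$. They are then violated at $\sigma_n$ for all large $n$. By Fatou's lemma, the probabilities of a violation at $\sigma_n$ have lower limit at least $1-\Gamma(\lo,\up)$. Lemma~\ref{lem:lp} turns each $\sigma_n$ into a linear program with that probability of failure. This proves (b) and the last assertion of the theorem. \qed

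\section{Proof of Theorem \ref{th:lower} and Proposition \ref{prop:upper}}\label{sec:proof-lower}

\subsection{A counting lemma}

Without convexity the cells are no longer available. We replace them by a dimension count of the kind used for weak saturation and bootstrap percolation \cite{Alon,BBMR,MS}. A set $\mathcal U\subseteq[n]^N$ is \emph{increasing} if it is closed under increasing coordinates.

\begin{lemma}[Boxes]\label{lem:box}
Assign to each point of $[n]^N$ a key in a totally ordered set. Let $\mathcal X,\mathcal U\subseteq[n]^N$, with $\mathcal U$ increasing. Suppose that each $x\in\mathcal X$ belongs to a product $Q=Q_1\times\cdots\times Q_N\subseteq[n]^N$ such that $(|Q_1|,\ldots,|Q_N|)\in\mathcal U$ and all other points of $Q$ have a key strictly smaller than that of $x$. Then $|\mathcal X|\le|\mathcal U|$. \fin
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the span of the monomials $\prod_iy_i^{e_i-1}$, $e\in[n]^N\setminus\mathcal U$, viewed as real functions on $[n]^N$. Their degree in each variable is less than $n$, so $\dim\mathcal P=n^N-|\mathcal U|$. For $Q$ as in the statement and $P\in\mathcal P$,
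\begin{equation}\label{eq:divdiff}
\sum_{y\in Q}P(y)\prod_{i=1}^N\ \prod_{j\in Q_i\setminus\{y_i\}}\frac1{y_i-j}=0 .
\end{equation}
Indeed, for a monomial the sum is a product of divided differences of orders $|Q_i|-1$. Since $\mathcal U$ is increasing and $e\notin\mathcal U$, some $i$ has $e_i<|Q_i|$, and that factor vanishes.

Suppose that a nonzero $P\in\mathcal P$ vanishes outside $\mathcal X$. Take $x$ of least key with $P(x)\ne0$. For the product $Q$ associated with $x$, exactly one term of \eqref{eq:divdiff} is nonzero, which is impossible. So restriction to $[n]^N\setminus\mathcal X$ is injective on $\mathcal P$, and $n^N-|\mathcal U|\le n^N-|\mathcal X|$.
\end{proof}

\subsection{The proof}

We may assume $\lo(0)=0$ and $\up(N)=1$, since otherwise the corresponding statement is trivial. For Proposition~\ref{prop:upper}, put $F_\lambda=E_\lambda$; alignment will not be used in that case.

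Fix $z_1,\ldots,z_n$. For $x\in[n]^N$, let $\D_x=(z_{x_1},\ldots,z_{x_N})$, with solution $\theta_x$ and value $v_x$. Put $\ell_\lambda(x)=\#\{j:z_j\in F_\lambda(\theta_x)\}$. For each $\theta$ that occurs as a solution, fix a permutation $r_\theta$ of $[n]$, called the rank, in which every set $\{j:z_j\in F_\lambda(\theta)\}$ occupies the first positions. For Theorem~\ref{th:lower}, also require $g_+(\theta,z_j)$ to be nonincreasing in the rank of $j$. To achieve this, sort by decreasing $g_+$ within each group of indices that no $F_\lambda(\theta)$ separates. Alignment gives the required order between groups.

Define $r(x)=(r_{\theta_x}(x_i))_{i\in[N]}$, and give $x$ the key $\big(v_x,-\sum_ir_i(x)\big)$, ordered lexicographically. Parenthesized subscripts denote order statistics, as before.

\medskip\noindent
{\bf Lower bound in the population.} Let $\mathcal X_-$ be the set of $x$ such that $\ell_\lambda(x)<n\lo(k_\lambda)$ for some $\lambda$, with $k_\lambda$ computed from $\D_x$. For such $x$ and $\lambda$, exactly $k_\lambda\ge1$ entries of $r(x)$ are at most $\ell_\lambda(x)$. So $r(x)$ belongs to
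$$
\mathcal R=\{r\in[n]^N:r_{(k)}<n\lo(k)\text{ for some }k\ge1\}.
$$
Put $\theta=\theta_x$ and $Q_i=\{j:r_\theta(j)\ge r_i(x)\}$. The vector of sizes $|Q_i|=n+1-r_i(x)$ lies in the image of $\mathcal R$ under the coordinatewise reflection $r\mapsto n+1-r$, which is an increasing set.

If $x'\in Q\setminus\{x\}$, then $J(\theta;\D_{x'})\le J(\theta;\D_x)$. By Lemma~\ref{lem:change}(a), either $v_{x'}\prec v_x$, or $v_{x'}=v_x$ and $\theta_{x'}=\theta$. In the second case $x'$ has a larger sum of ranks. In both cases $x'$ has a smaller key. Lemma~\ref{lem:box} gives
$$
n^{-N}|\mathcal X_-|\le n^{-N}|\mathcal R|=\Pr\{(\lceil nU_i\rceil)_{i}\in\mathcal R\}\le\beta_- .
$$

\medskip\noindent
{\bf Upper bound in the population.} Let $\mathcal X_+$ be the set of $x$ such that $\ell_\lambda(x)>n\up(\bar s_\lambda)$ for some $\lambda$. Fix such $x$ and $\lambda$, put $\theta=\theta_x$, and let $B$ be a support set attaining $k=\bar s_\lambda<N$. Take $Q_i=\{x_i\}$ for $i\in B$ and $Q_i=\{j:r_\theta(j)\le r_i(x)\}$ for $i\notin B$. For the $N-k$ indices outside $B$ we have $|Q_i|\ge\ell_\lambda(x)+1$. So the vector of sizes lies in the increasing set
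$$
\mathcal U=\{q\in[n]^N:q_{(k+1)}-1>n\up(k)\text{ for some }k<N\}.
$$
If $x'\in Q\setminus\{x\}$, then $\D_{x'}$ contains the sublist of $\D_x$ indexed by $B$, whose solution is $\theta$ and whose value is $v_x$. Apply Lemma~\ref{lem:change}(a) to $\D_{x'}$ and this sublist. Either $v_x\prec v_{x'}$, or $v_x=v_{x'}$ and $\theta_{x'}=\theta$. In the second case $x'$ has a smaller sum of ranks. In both cases $x'$ has a larger key. Lemma~\ref{lem:box}, with the order of the keys reversed, gives
$$
n^{-N}|\mathcal X_+|\le n^{-N}|\mathcal U|=\Pr\{(\lceil nU_i\rceil)_i\in\mathcal U\}\le\beta_+ .
$$

\medskip\noindent
{\bf Passage to the limit.} Let $n>N^2$, let the population be i.i.d., and choose $x$ independently and uniformly among the tuples with distinct entries. Then $\Pr\{x\in\mathcal X_\pm\}\le\beta_\pm/(1-N^2/n)$. Fix $\alpha>0$, and let $e_n$ be as in Lemma~\ref{lem:population}. If the claimed bound fails by more than $\alpha$ for some $\lambda$ and $e_n\le\alpha$, then $x$ belongs to the corresponding set $\mathcal X_\pm$. The probability of a failure by more than $\alpha$ is therefore at most
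$$
\frac{\beta_\pm}{1-N^2/n}+\Pr\{e_n>\alpha\}.
$$
Letting $n\to\infty$ and then $\alpha\downarrow0$ proves both statements. \qed

\section{Proof of Theorems \ref{th:svr1} and \ref{th:svr2}}\label{sec:proof-svr}

Program \eqref{eq:svr} is an instance of \eqref{eq:J}, with $\hA_\delta=\delta+\hA$, and it satisfies Assumption~\ref{as:convex}. For fixed $\theta$ and $u$, the equation $g(\theta,(u,y))=0$ has finitely many solutions $y$. So Assumption~\ref{as:density} implies Assumption~\ref{as:nonacc}, as noted in \cite{CCCGR}. For increasing families, Theorem~\ref{th:svr1} is thus a case of \eqref{eq:band}.

For a nonempty bounded set $A=-A$, put $\lambda_A(w)=\sup_{(a_u,a_y)\in A}|a_y-w^\top a_u|$. Symmetry gives
\begin{equation}\label{eq:sym}
\sup_{a\in A}f(\theta,\delta+a)=f(\theta,\delta)+\lambda_A(w).
\end{equation}
Consider the nested family of vertical attacks $A^\lambda=\{0\}\times[-\lambda,\lambda]$, $\lambda\ge0$, for which $E_\lambda(\theta)=\{\delta:f(\theta,\delta)>-\lambda\}$. By \eqref{eq:sym}, $E_A(\theta^*)=E_\lambda(\theta^*)$ at $\lambda=\lambda_A(w^*)$, and so $s^*_A=s^*_\lambda$ and $\kappa^*_A=\kappa^*_\lambda$. This value of $\lambda$ depends on the data, which is allowed because \eqref{eq:coupling} holds for all $\lambda$ at once. If $A\supseteq\hA$ and Assumption~\ref{as:density} holds, then $V_\lambda(\theta^*)=\Risk_A(\theta^*)$. This completes the proof of Theorem~\ref{th:svr1}.

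In general $\Risk_A(\theta^*)\le V_\lambda(\theta^*)$, so by \eqref{eq:coupling} the upper bound in Theorem~\ref{th:svr2} fails with probability at most $\beta_+$. If $\hA=-\hA$, then \eqref{eq:sym} gives $g(\theta,\delta)=f(\theta,\delta)+\lambda_{\hA}(w)$. The sets $E_\lambda(\theta)$ are then upper level sets of $g(\theta,\cdot)$, and hence aligned. By Theorem~\ref{th:lower}, the lower bound fails with probability at most $\beta_-$. \qed

\appendix

\section{Proof of Proposition \ref{prop:poly}}\label{app}

(a) Let $h_m(k,p)=\binom mk\binom Nk^{-1}(1-p)^{m-N}$, which is zero for $k>m$. Fix $p<p'<1$. Given the path of $K$ up to $p$, with $K(p)=k$, the increment $K(p')-k$ is binomial with parameters $N-k$ and $q=(p'-p)/(1-p)$. For $m\ge k$, the conditional mean of $h_m(K(p'),p')$ is therefore
$$
h_m(k,p)\sum_{j=0}^{\min\{m,N\}-k}\binom{m-k}jq^j(1-q)^{m-k-j}\ \le\ h_m(k,p).
$$
So $M_p=h(K(p),p)$, $0\le p<1$, is a positive right-continuous supermartingale, with $M_0=\sum_m\nu_m=1$. It decreases after $U_{(N)}$.

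Let $\sigma$ be the smaller of $U_{(N)}$ and $\inf\{p:M_p>1/\beta\}$, and let $G$ be the event that defines $\Gamma=\Gamma(\lo_\beta,\up_\beta)$. Outside $G$ we have $M_p>1/\beta$ for some $p<1$, hence for some $p\le U_{(N)}$, and so $M_\sigma\ge1/\beta$. Optional stopping gives
$$
\frac{1-\Gamma}{\beta}+\E[M_\sigma\mathbf 1_G]\le1 .
$$
Thus $\Gamma\ge1-\beta>0$. The second term is then positive, so $\Gamma>1-\beta$. The last assertion of (a) holds because $\Gamma$ is continuous in $\lo(1),\ldots,\lo(N)$ and $\up(0),\ldots,\up(N-1)$.

(b) Let $a=|p-1/2|$ and assume $a\le1/4$, since otherwise there is nothing to prove. Then $h(k,p)=1/\beta$. From $\nu_m\le1/(2N)$ and $\sum_{m\ge k}\binom mk(1-p)^{m-k}=p^{-k-1}$ we get
$$
\binom Nkp^{k+1}(1-p)^{N-k}\le\frac\beta{2N}.
$$
For $k=N/2$, the bound $\binom N{N/2}\ge2^N/\sqrt{2N}$ turns this into $p(1-4a^2)^{N/2}\le\beta/\sqrt{2N}$. Since $p\ge1/4$ and $1-4a^2\ge e^{-5a^2}$, we conclude that $e^{-5Na^2}\le8\beta^2/N$. \qed

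\end{document}
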